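# Spurious Memory and Spurious Change-Points in the Leading Principal Component of a Spiked High-Dimensional Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** A change in a high-dimensional covariance matrix can be tested by a weighted CUSUM of squared projections. We determine the null behaviour of this statistic when the projection vector is the leading eigenvector of the same sample. The data are $n$ observations of a Gaussian vector ARMA series of arbitrary dimension $d$, with a spiked covariance matrix whose largest spike is $\theta$. The estimated scores acquire a memory that the data do not have. Its length is $L_n=\min\{(4a^2d/n)^{1/3},\,2ad/(n\theta)\}$, where $a$ measures the curvature of the spectral density at its peak. For $L_n\le n^{1-\delta}$ the CUSUM process still converges to a Brownian bridge, with an explicit new variance. This gives the exact asymptotic level of the test as a function of $m/L_n$, where $m$ is the lag truncation of the variance estimator. Once $L_n$ reaches the order $n$, the bridge is replaced by a smooth curve built from the ground state of a random operator.

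**Keywords:** Change-point, CUSUM, Kac–Rice formula, Principal components, Spiked covariance, Toeplitz matrix

**MSC:** 62E20, 62M10, 62H25, 60B20

## 1. Introduction

Projections make inference on large covariance matrices feasible. Steland (2019) tests for a covariance change by weighted CUSUMs of bilinear forms of the sample covariance matrix, standardized by a Bartlett type estimator, and needs no relation between dimension and sample size. Leading principal directions of a spiked covariance matrix are recommended there as projections. They are computed from a separate learning sample, which in the data example takes one of five years.

We ask what the test does when the direction is computed from the test sample, and how strong the spike must then be. There is a plausible case that nothing changes: the full-sample covariance matrix ignores the order of the observations, so it cannot favour a date. It does, however, favour frequencies. In high dimension some direction has an unusually large share of its power near the peak of the spectral density, and principal component analysis (PCA) selects it. We show that the resulting scores have memory of length

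$$
L_n=\min\Big\{\Big(\frac{4a^2d}{n}\Big)^{1/3},\ \frac{2ad}{n\theta}\Big\},\tag{1}
$$

and we compute the limit law of the test below, at and above the point where $L_n$ meets the lag truncation. We also find a second transition, at $L_n\asymp n$, beyond which no standardization produces a Brownian bridge.

Break tests based on estimated principal components were justified by Chen et al. (2014) and Han and Inoue (2015) for strong factors, where PCA is consistent. Wang and Fan (2017) study the eigenstructure of independent data under $d/(n\theta)=O(1)$. In such settings $L_n$ is bounded. For $d\asymp n$, the equation for the spectral edge (see El Karoui, 2007), the mean overlaps of sample and population eigenvectors (Ledoit and Péché, 2011) and the outliers of spiked separable models (Ding and Yang, 2021) are known. The quantities of Section 3.1 are the counterparts of theirs.

A CUSUM limit needs more than overlaps, namely the fluctuations of the mass of a single eigenvector. Benigni et al. (2023) obtain these at the edge of a Wigner matrix. Bloemendal et al. (2016) and Bouferroum (2013) treat other eigenvector statistics of sample covariance matrices with serially independent data.

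Sinusoidal principal components are known for integrated and highly persistent series (Antognini and Sohl-Dickstein, 2018; Onatski and Wang, 2021; Hamilton et al., 2026). Here the dynamics are fixed and have short memory, and the sinusoid is the extreme case of Theorem 3. We know of no published limit law for the CUSUM of the scores when $L_n\to\infty$.

The main tool is Proposition 1. It bounds the law of the entire score vector by a power of $n$ times explicit Gaussian laws. The expected determinant in the Kac–Rice formula is never evaluated. It is controlled by applying the same formula to a model with one observation fewer.

Section 2 gives the model and the procedure, and Section 3 the results. The proofs are in Section 4, apart from some Gaussian calculations placed in the appendix.

## 2. Model, assumptions and procedures

### 2.1. Notation

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the operator, Frobenius and trace norms. Constants in $\lesssim$ and $\asymp$ do not depend on $n$, $d$ or the spikes. The density of $N(0,C)$ is $\mathfrak n_C$, and $B^0$ is a Brownian bridge.

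For a $2\pi$-periodic function $F$ put $\langle F\rangle=(2\pi)^{-1}\int_{-\pi}^{\pi}F$. The $n\times n$ Toeplitz matrix with entries $\langle Fe^{-\mathrm i(j-k)\omega}\rangle$ is denoted by $\Gamma[F]$.

### 2.2. Time series model and assumptions

The observations $Y_1,\dots,Y_n\in\mathbb R^d$, $d=d_n$, are the columns of

$$
Y=\Sigma^{1/2}Z\,\Gamma^{1/2},\qquad \Sigma=I+\sum_{j=1}^r\theta_j\mathsf e_j\mathsf e_j^\top,\qquad \Gamma=\Gamma[f].
$$

Here $Z$ has i.i.d. standard normal entries and the $\mathsf e_j$ are orthonormal. The series is stationary, so there is no change-point.

**Assumption (F):** $f$ is an even, finite, strictly positive rational function of $e^{\mathrm i\omega}$. Further, $f(0)=1>f(\omega)$ for $0<|\omega|\le\pi$, and $a=-f''(0)/2>0$.

**Assumption (S):** $r\ge1$ is fixed, $d>r$, and $\theta=\theta_1\ge\dots\ge\theta_r\ge0$. The spikes may depend on $n$ and are bounded by a power of $n$.

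Thus $(Y_i)$ is a vector ARMA series with scalar coefficients. The normalization $f(0)=1$ is harmless, because the statistics are scale invariant. An AR(1) filter with coefficient $\varrho\in(0,1)$ has $a=\varrho/(1-\varrho)^2$. If $\theta=0$, the second term of (1) is infinite.

### 2.3. Procedures

Let $\hat\lambda$ be the largest eigenvalue of $YY^\top$ and $\hat v$ a unit eigenvector, chosen as a function of $YY^\top$. Define the scores and their normalized versions by

$$
s=Y^\top\hat v,\qquad \hat u=s/|s|,\qquad \xi=\sqrt n\,\hat u .
$$

For $x\in\mathbb R^n$, with $\overline{x^2_k}=k^{-1}\sum_{i\le k}x_i^2$, put

$$
\hat\alpha_k^2(x)=\frac1k\sum_{i,j\le k}w\Big(\frac{i-j}m\Big)\big(x_i^2-\overline{x^2_k}\big)\big(x_j^2-\overline{x^2_k}\big).
$$

Steland's statistic with both projection vectors equal to $\hat v$ is

$$
T_n(g)=\max_{1\le k<n}\frac{\big|\sum_{i\le k}(\xi_i^2-1)\big|}{\sqrt n\,g(k/n)\,|\hat\alpha^2_{\hat k}(\xi)|^{1/2}} .
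$$

Here $\hat k$ is any random integer in $[c_0n,n]$, with $c_0>0$ fixed. This covers both full-sample and stopped-sample estimation.

**Assumption (W):** The kernel $w:\mathbb R\to[0,1]$ is even, continuous and supported in $[-1,1]$, with $w(0)=1$. The lag truncation satisfies $m\to\infty$ and $m\le n^{1-\delta_0}$ for some $\delta_0>0$. The weight $g$ is continuous on $[0,1]$, and $g(t)\gtrsim[t(1-t)]^\beta$ for some $\beta\in[0,1/2)$.

Assumptions (F), (S) and (W) hold throughout. Critical values are taken from $\sup_{0<t<1}|B^0(t)|/g(t)$. For a direction independent of $Y$, the scores are a multiple of a scalar ARMA series, so the law of the statistic depends on neither $d$ nor $\Sigma$.

## 3. Asymptotics

### 3.1. Preliminaries

Let $M(z)=n\langle f/(1-zf)\rangle$ for $0\le z<1$. Define $b=b_n\in(0,1)$ by

$$
\max\{b^2M'(b),\ \theta bM(b)\}=d.\tag{2}
$$

The left side increases continuously from $0$ to $\infty$, so $b$ is unique. Put

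$$
\psi(t)=\frac t{(1-bt)^2},\qquad f_n=\frac{\psi(f)}{\langle\psi(f)\rangle},\qquad \rho_n(h)=\langle f_ne^{\mathrm ih\omega}\rangle,
$$

$$
\alpha_n^2=2\sum_{h\in\mathbb Z}\rho_n(h)^2,\qquad \alpha_{n,m}^2=2\sum_{h\in\mathbb Z}w(h/m)\rho_n(h)^2 .
$$

### 3.2. Gaussian approximation and the level of the test

The first theorem says that the scores behave like a stationary Gaussian series with spectral density $f_n$ in place of $f$.

**Theorem 1.** *Suppose that $L_n\le n^{1-\delta}$ for some $\delta>0$. Then:*

*(i) $\max_{0\le h<n}\big|n^{-1}\sum_{i\le n-h}\xi_i\xi_{i+h}-\rho_n(h)\big|\to0$ in probability.*

*(ii) The polygon with values $(\sqrt n\,\alpha_n)^{-1}\sum_{i\le k}(\xi_i^2-1)$ at the points $k/n$ converges weakly to $B^0$, in every Hölder norm of exponent less than $1/2$.*

*(iii) $\max_{c_0n\le k\le n}|\hat\alpha_k^2(\xi)/\alpha_{n,m}^2-1|\to0$ in probability.*

*(iv) If $L_n\to\infty$, then $\rho_n(\lfloor xL_n\rfloor)\to(1+|x|)e^{-|x|}$ for every real $x$, and $\alpha_n^2\sim5L_n$.*

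The limit in (iv) is the Matérn correlation of order $3/2$, whatever the ARMA filter. The next result places no restriction on $d$.

**Theorem 2.** *Suppose that $m/L_n\to y\in[0,\infty]$. If $y=0$, then $T_n(g)\to\infty$ in probability. If $y>0$, then*

$$
T_n(g)\Rightarrow\frac1{\sqrt{R(y)}}\sup_{0<t<1}\frac{|B^0(t)|}{g(t)},\qquad R(y)=\frac45\int_0^\infty w(x/y)(1+x)^2e^{-2x}\,dx .
$$

*Here $R(\infty)=1$, and $R(y)<1$ for finite $y$. In particular, the rejection probability converges to the nominal level if and only if $d=o(nm^3+nm\theta)$.*

For the Bartlett kernel, $R(y)=1-\{9-(2y^2+8y+9)e^{-2y}\}/(10y)$. The unweighted test at the nominal level $0.05$ therefore has the following limiting levels.

| $y=\lim m/L_n$ | 10 | 5 | 2 | 1 | 0.5 |
|---|---|---|---|---|---|
| Limiting level | 0.07 | 0.10 | 0.23 | 0.53 | 0.87 |

**Remark 1.** For the choice $m=\lceil n^{1/3}\rceil$ of Steland (2019), the condition reads $d=o(n^2+n^{4/3}\theta)$. Any admissible $m\gg(d/n)^{1/3}$ gives the correct level without knowledge of the spikes.

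The two terms of (1) cross at $\theta=(2a)^{1/3}(d/n)^{2/3}$, and smaller spikes have no effect on the limit in Theorem 2. With independent observations, spikes already emerge from the noise at the order $(d/n)^{1/2}$ (Bloemendal et al., 2016).

**Remark 2.** The test does not need consistent PCA. Since $\hat\lambda\ge|Y_1|^2$,

$$
(\mathsf e_1^\top\hat v)^2\le|Y^\top\mathsf e_1|^2/\hat\lambda=O_P\big((1+\theta)n/d\big).
$$

So for $1\ll L_n\ll m$ the level is correct, although $\hat v$ is asymptotically orthogonal to the leading spike.

### 3.3. Memory of the order of the sample size

If $L_n\gtrsim n$, then along subsequences

$$
n^2/\sqrt d\to\kappa_0<\infty,\qquad n^2\theta_i/d\to\kappa_i<\infty\quad(1\le i\le r).\tag{3}
$$

For $j,k\ge1$ let $G_{jk}=G_{kj}\sim N(0,1+\delta_{jk})$ and $z_{ij}\sim N(0,1)$ be independent up to this symmetry. Put

$$
H_{jk}=\kappa_0G_{jk}+\sum_{i\le r}\kappa_iz_{ij}z_{ik}.
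$$

**Theorem 3.** *Almost surely, the form*

$$
a\pi^2\sum_jj^2x_j^2-\sum_{j,k}H_{jk}x_jx_k
$$

*has a minimizer $x^*$ on $\{\sum x_j^2=1,\ \sum j^2x_j^2<\infty\}$, unique up to sign. Let $U(t)=\sqrt2\sum_jx_j^*\sin(\pi jt)$. Under (3), with $\xi_0=0$, we have $\xi^2_{\lfloor nt\rfloor}\Rightarrow U(t)^2$ in the uniform norm. Hence*

$$
\frac1n\sum_{i\le nt}(\xi_i^2-1)\Rightarrow\int_0^t\big(U(x)^2-1\big)\,dx .
$$

The limit is continuously differentiable and has slope $-1$ at zero, so no scalar standardization turns the CUSUM process into a bridge. If $L_n/n\to\infty$, all $\kappa_i$ vanish and the limit is $-\sin(2\pi t)/(2\pi)$. For bounded spikes this second transition occurs at $d\asymp n^4$.

**Remark 3.** The window $n^{1-o(1)}\le L_n=o(n)$ is covered by Theorem 2, but not by the functional limit theorems. The proofs use Gaussianity and the product form of the covariance. They concern the first ordinary principal component, and we make no claim about sparse PCA.

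## 4. Proofs

### 4.1. Preliminaries

Write $M=M(b)$, $M'=M'(b)$ and

$$
\varepsilon=1-b,\qquad \ell=\varepsilon^{-1/2},\qquad K=n/\ell,\qquad B=I-b\Gamma,\qquad \lambda_*=d/b+M .
$$

By (F), $1-bf=1-f+\varepsilon f\asymp\omega^2+\varepsilon$ on $[-\pi,\pi]$. Hence $\langle(1-bf)^{-j}\rangle\asymp\ell^{2j-1}$ for fixed $j\ge1$, and (2) gives $d/n\asymp\max(b^2\ell^3,\theta b\ell)$. It follows that

$$
\varepsilon M\asymp\varepsilon^2M'\asymp K,\qquad f_n\asymp\frac{\ell}{(1+\ell^2\omega^2)^2},\qquad \alpha_n^2\asymp\ell,\qquad \ell\asymp1+L_n.\tag{4}
$$

The function $f_n$ has boundedly many monotone pieces, and $1-\rho_n(h)\le h^2\langle\omega^2f_n\rangle\lesssim h^2/\ell^2$. Therefore

$$
|\rho_n(h)|\lesssim\min(1,\ell/|h|),\qquad \alpha_{n,m}^2\asymp m\wedge\ell.\tag{5}
$$

Let $t_1\ge\dots\ge t_n$ be the eigenvalues of $\Gamma$, with orthonormal eigenvectors $\phi_j$. Since $1-f\asymp|1-e^{\mathrm i\omega}|^2$, we have, with $u_0=u_{n+1}=0$,

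$$
u^\top(I-\Gamma)u\asymp\sum_{i=0}^n(u_{i+1}-u_i)^2,\qquad 1-t_j\asymp j^2/n^2.\tag{6}
$$

Call an event *negligible* if its probability is $O(n^{-A})$ for every $A$. A polynomial $P$ of degree at most four in Gaussian variables or independent signs satisfies the hypercontractive inequality $\|P\|_{L_q}\le q^2\|P\|_{L_2}$ for $q\ge2$. Consequently

$$
|P|\le(\log n)^3\|P\|_{L_2}\quad\text{outside a negligible event.}\tag{7}
$$

**Lemma 1.** *(i) Let $F_1,F_2$ be bounded, with $F_1$ rational of bounded degree. Then $\Gamma[F_1F_2]-\Gamma[F_1]\Gamma[F_2]$ has bounded rank. So does the commutator of $\Gamma[F_1]$ with the coordinate projection onto an interval.*

*(ii) Let $\Phi$ be rational of bounded degree, without poles in $[0,1]$. Then $\Phi(\Gamma)-\Gamma[\Phi(f)]$ has bounded rank, and*
$$
\operatorname{tr}\Phi(\Gamma)=n\langle\Phi(f)\rangle+O\big(\sup\nolimits_{[0,1]}|\Phi|\big).
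$$

*Proof.* The matrices in (i) are bounded sums of terms that factor through Hankel blocks of $F_1$. These blocks have bounded rank by Kronecker's theorem.

For (ii) write $\Phi=P/Q$ in lowest terms. By (i), modulo bounded rank,
$$
Q(\Gamma)\Gamma[\Phi(f)]\equiv\Gamma[P(f)]\equiv P(\Gamma).
$$
Multiply by $Q(\Gamma)^{-1}$. The trace formula follows because both matrices have norm at most $\sup|\Phi|$. ∎

In Sections 4.2–4.4 and the appendix we assume $L_n\le n^{1-\delta}$. Then $K$ is at least a positive power of $n$, and $d$ is at most a power of $n$.

### 4.2. Localization of the leading singular vectors

**Lemma 2.** $\hat\lambda\ge\lambda_*(1-o_P(\varepsilon))$.

*Proof.* Work in the eigenbases of $\Sigma$ and $\Gamma$. Then
$$
Y^\top Y\ge(1+\theta)y_0y_0^\top+W_0,\qquad W_0=\Gamma^{1/2}Z_0^\top Z_0\Gamma^{1/2}.
$$
Here $y_0\sim N(0,\Gamma)$, and $Z_0$ is an independent standard normal $(d-1)\times n$ matrix with columns $z_j$.

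Passing to subsequences, we may assume that $b\to0$ or $b\gtrsim1$. If $b\to0$, then (2) gives $\lambda_*\sim(1+\theta)n\langle f\rangle$, and the bound $\hat\lambda\ge(1+\theta)|y_0|^2$ suffices.

Let $b\gtrsim1$. By (2) and (4), $d\varepsilon^2\gtrsim K$ and $d\le\lambda_*=d(1+O(\varepsilon))$. Fix $\eta\in(0,1/2)$ and put
$$
\lambda=\lambda_*-\eta d\varepsilon,\qquad S=\sum_jt_jz_jz_j^\top.
$$
We show that $\hat\lambda>\lambda-\eta d\varepsilon$ with probability tending to one. Since $\hat\lambda\ge\|S\|$, we may work on the event $\|S\|\le\lambda-\eta d\varepsilon$. Constants may depend on $\eta$.

Let $G=(\lambda-S)^{-1}$, $G_j=(\lambda-S+t_jz_jz_j^\top)^{-1}$ and $\zeta_j=z_j^\top G_jz_j$. The Sherman–Morrison formula gives $t_j\zeta_j<1$ and

$$
\lambda\operatorname{tr}G=d-1+\sum_j\frac{t_j\zeta_j}{1-t_j\zeta_j},\qquad [(\lambda-W_0)^{-1}]_{jj}=\frac1{\lambda(1-t_j\zeta_j)}.\tag{8}
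$$

We have $0<G_j\le G$, with a difference of rank one. Apply (7) conditionally on $G_j$. Outside a negligible event,
$$
\max_j|\zeta_j-\operatorname{tr}G|\le\Delta:=2(\log n)^3\|G\|_F .
$$

Put $e=\operatorname{tr}(G-\lambda^{-1}I)\ge0$. Since $\|G\|\le(\eta d\varepsilon)^{-1}$,
$$
\|G\|_F\le\sqrt d/\lambda+\sqrt{e\|G\|}\lesssim K^{-1/2}(\varepsilon+\sqrt{e\varepsilon}),
$$
so $\Delta=o(\varepsilon+e)$. On the other hand, $\zeta_1<1/t_1$ and (6) give
$$
e\le1/t_1+\Delta-(d-1)/\lambda\le O(\varepsilon)+\Delta .
$$
Thus $e=O(\varepsilon)$ and $\Delta=o(\varepsilon)$.

The number $z=\operatorname{tr}G-\Delta$ therefore satisfies $1\lesssim z\le\min_j\zeta_j$ and $|z-b|=O(\varepsilon)$. Let $\hat M(z)=\sum_jt_j/(1-zt_j)$, which is convex on $(0,1/t_1)$. By (8), convexity and Lemma 1,

$$
\lambda(1+o(\varepsilon))\ge\frac dz+\hat M(z)\ge\lambda_*-\Big(\frac d{b^2}-M'\Big)(z-b)-O(1/\varepsilon).
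$$

As $1/\varepsilon=o(d\varepsilon)$, we get $(d/b^2-M')(z-b)\ge\eta d\varepsilon/2$. By (2), this forces $\theta bM=d$ and $z-b\gtrsim\varepsilon$. Then $\lambda_*=(1+\theta)M$, and convexity and (4) give $\hat M(z)\ge(1+c)M$ for a constant $c>0$.

Given $Z_0$, consider $(1+\theta)y_0^\top(\lambda-W_0)^{-1}y_0$. By (8), its mean is at least $(1+\theta)\hat M(z)/\lambda\ge1+c$. Its variance divided by its squared mean is at most
$$
2\lambda\|(\lambda-W_0)^{-1}\|/\hat M(z)\lesssim1/K .
$$
So it exceeds $1$ with probability tending to one, and in that case $\hat\lambda>\lambda$. ∎

Write $\sigma_v=v^\top\Sigma v$. The next proof uses a Gaussian comparison over restricted sets, in the manner of Gordon (1985) and Thrampoulidis et al. (2015).

**Lemma 3.** $s^\top Bs=\sigma_{\hat v}M(1+o_P(1))$ *and* $s^\top\Gamma s=\sigma_{\hat v}M'(1+o_P(1))$.

*Proof.* For unit vectors $v,u$ put $\bar v=\Sigma^{1/2}v$ and $\bar u=\Gamma^{1/2}u$. With independent standard normal $\mathbf g\in\mathbb R^d$, $\mathbf h\in\mathbb R^n$ and $g_0\in\mathbb R$, compare

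$$
v^\top Yu+|\bar v||\bar u|g_0\qquad\text{and}\qquad X(v,u)=|\bar u|\,\mathbf g^\top\bar v+|\bar v|\,\mathbf h^\top\bar u .
$$

The variances agree. The covariance of the first process exceeds that of the second by
$$
(|\bar v||\bar v'|-\bar v^\top\bar v')(|\bar u||\bar u'|-\bar u^\top\bar u')\ge0 .
$$
Slepian's inequality and restriction to $\{g_0\ge0\}$ give, for every deterministic set $\mathcal S$ of pairs,

$$
P\big(\sup\nolimits_{\mathcal S}v^\top Yu>x\big)\le2P\big(\sup\nolimits_{\mathcal S}X>x\big).\tag{9}
$$

Put
$$
p=u^\top Bu\in[\varepsilon,1],\qquad p'=\sigma_vM/\lambda_*,\qquad \varpi=\sum_{j\le r}(\mathsf e_j^\top v)^2.
$$
Then $|\bar u|^2=(1-p)/b\le1$. Uniformly in $v$,
$$
\mathbf g^\top\bar v\le\sqrt{d(1-\varpi)}+O_P(1)\sqrt{\sigma_v}.
$$
From $\sigma_v\le1+\theta\varpi$ and $\theta M\le d/b$ we obtain $(d/b)(1-\varpi)\le\lambda_*(1-p')$. In particular, $p'\le1$.

Let $c(u)$ be the cosine of the angle between $B^{1/2}u$ and $\mathbf h_*=B^{-1/2}\Gamma^{1/2}\mathbf h$. By Lemma 1 and Chebyshev's inequality,
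$$
|\mathbf h_*|^2=M(1+o_P(1)),\qquad |\Gamma^{1/2}B^{-1/2}\mathbf h_*|^2=M'(1+o_P(1)).
$$
Since $pM\gtrsim K\to\infty$, we have, uniformly in $(v,u)$,

$$
\begin{aligned}
X/\sqrt{\lambda_*}&\le\sqrt{(1-p)(1-p')}+\sqrt{pp'}\,(c(u)+o_P(1))\\
&\le1-\tfrac12(\sqrt p-\sqrt{p'})^2-\sqrt{pp'}\,(1-c(u)-o_P(1)).
\end{aligned}\tag{10}
$$

Together with (9) and Lemma 2, this shows $\hat\lambda/\lambda_*\to1$ in probability.

Fix $\eta\in(0,1/2)$. Let $\mathcal S$ consist of the pairs with
$$
|p'/p-1|>\eta\qquad\text{or}\qquad\big|Mu^\top\Gamma u/(M'p)-1\big|>\eta .
$$
The contraction $\sqrt\varepsilon\,\Gamma^{1/2}B^{-1/2}$ maps the unit vectors $B^{1/2}u/\sqrt p$ and $\mathbf h_*/|\mathbf h_*|$ to vectors with squared norms $\varepsilon u^\top\Gamma u/p$ and $(1+o_P(1))\varepsilon M'/M$. Since $\varepsilon M'/M\asymp1$, the second condition bounds $1-c(u)$ away from zero.

Hence (10) gives $\sup_{\mathcal S}X\le\sqrt{\lambda_*}(1-c_\eta\varepsilon)$ with probability tending to one, for some $c_\eta>0$. By (9) and Lemma 2, $P((\hat v,\hat u)\in\mathcal S)\to0$. The assertions follow from $s=\hat\lambda^{1/2}\hat u$. ∎

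### 4.3. Gaussian domination of the scores

For a unit vector $v$, let $P_v$ be the projection onto $v^\perp$. Put
$$
\nu_v=P_v\Sigma v/\sigma_v,\qquad \Sigma_v=\Sigma-\Sigma vv^\top\Sigma/\sigma_v .
$$
We regard $\Sigma_v$ as an operator on $v^\perp$, where $\Sigma_v\ge I$. For $s\ne0$ put
$$
\lambda=|s|^2,\qquad q=s^\top\Gamma s,\qquad \Gamma_s=\Gamma-\Gamma ss^\top\Gamma/q .
$$

Let $\det_+$ denote the determinant on positive definite matrices and zero elsewhere. For a nonnegative definite matrix $Q$ define
$$
\Psi(\lambda,Q)=E\det{}_+(\lambda I-Z_1QZ_1^\top),
$$
where $Z_1$ is standard normal with $d-r-1$ rows. An empty determinant equals one. The function $\Psi$ depends on $Q$ only through its nonzero eigenvalues, is nonincreasing in each of them, and is nondecreasing in $\lambda$.

**Lemma 4.** *In this lemma let $\Gamma$ be any $n\times n$ matrix with $\Gamma\ge(\min f)I$, and let $n>r$. Put*
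$$
J(v,s)=\mathfrak n_{\sigma_v\Gamma}(s)\,\mathfrak n_{q\Sigma_v}(\lambda\nu_v)\,\Psi(\lambda,\Gamma_s).
$$
*With respect to surface measure times Lebesgue measure, $(\hat v,s)$ has density at most $\lambda^rJ$. Moreover, $\iint J\lesssim n$.*

*Proof.* For fixed $v$ let $s=Y^\top v$ and $Y_v=P_vY$. Unit eigenvectors of $YY^\top$ are the zeros of the tangent field $v\mapsto Y_vs$. At a zero, the derivative of this field is $Y_vY_v^\top-\lambda$ on $v^\perp$.

Given $s$, the matrix $Y_v$ is Gaussian with mean $\nu_vs^\top$ and covariance $\Sigma_v\otimes\Gamma$. Thus $Y_vs\sim N(\lambda\nu_v,q\Sigma_v)$.

Nonzero eigenvalues are almost surely simple. We use the Kac–Rice formula (see Azaïs and Wschebor, 2009), which here is the coarea formula for the two projections of the manifold $\{(v,Y):Y_vs=0,\ s\ne0\}$. For measurable $F\ge0$,

$$
E\sum_{v:\,Y_vs=0,\ s\ne0}F(v,Y)=\iint\mathfrak n_{\sigma_v\Gamma}(s)\,\mathfrak n_{q\Sigma_v}(\lambda\nu_v)\,E_{v,s}\big[F\,|\det(\lambda-Y_vY_v^\top)|\big]\,ds\,dv.\tag{11}
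$$

Here $E_{v,s}$ conditions on $s$ and on $Y_vs=0$. Under it, $Y_v$ is Gaussian with mean $\nu_v(s-\lambda\Gamma s/q)^\top$ and covariance $\Sigma_v\otimes\Gamma_s$.

For almost every $v$, the space $\mathcal V=\operatorname{span}(v,\mathsf e_1,\dots,\mathsf e_r)$ has dimension $r+1$. It contains $\nu_v$, and $\Sigma_v$ acts as the identity on $\mathcal V^\perp$. So $Y_v$ splits into two independent blocks. The block $X_1$ has $d-r-1$ i.i.d. $N(0,\Gamma_s)$ rows. The block $X_2$ has $r$ rows and covariance at least $(\min f)I_r\otimes P_{s/|s|}$.

If $X_1X_1^\top<\lambda$, the Schur complement formula gives
$$
\det(\lambda-Y_vY_v^\top)=\det(\lambda-X_1X_1^\top)\det(\lambda-X_2QX_2^\top),
$$
where $Q=I+X_1^\top(\lambda-X_1X_1^\top)^{-1}X_1\ge I$.

For the leading eigenvector both matrices on the right are positive definite, and the second determinant is at most $\lambda^r$. With (11), this proves the density bound.

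For the second assertion choose orthogonal $h_1,\dots,h_r\in s^\perp$ of squared length $\min f$. Row $j$ of $X_2$ can be represented as $g_jh_j^\top$ plus a remainder, where the $g_j$ are i.i.d. standard normal and independent of all remainders.

Then $\det(\lambda-X_2QX_2^\top)$ is a polynomial of degree $2r$ in $g_1,\dots,g_r$. The coefficient of $\prod_jg_j^2$ has modulus $\det(h_j^\top Qh_k)\ge(\min f)^r$. All norms on this finite-dimensional space of polynomials are equivalent, so the expected modulus is bounded below. Hence
$$
E_{v,s}|\det(\lambda-Y_vY_v^\top)|\gtrsim\Psi(\lambda,\Gamma_s).
$$
Finally, take $F=1$ in (11). The left side is then at most $2n$. ∎

Let $\chi(t)=\varepsilon t/(1-bt)$, which maps $[0,1]$ to itself. For $\mu\in\mathbb R^2$ with $|\mu|\le1/4$ put
$$
c_\mu(t)=\frac{\psi(t)}{1+\mu_1\chi(t)+\mu_2\chi(t)^2}.
$$

**Proposition 1.** *There are a constant $A$, a sequence $\eta_n\to0$, events $\Omega_n$ with $P(\Omega_n)\to1$, and a positive function $\sigma$ of $\hat v$, such that for all Borel sets $E\subset\mathbb R^n$*
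$$
P\big(s/\sqrt\sigma\in E,\ \Omega_n\big)\le n^A\sup_{|\mu|\le\eta_n}\int_E\mathfrak n_{c_\mu(\Gamma)}(x)\,dx .
$$

*Proof.* Let $\sigma$ be $\sigma_{\hat v}$ rounded down to a power of $1+n^{-5}$. By (S) it takes $O(n^6)$ values. Put $\Gamma'=\operatorname{diag}(t_2,\dots,t_n)$ and
$$
N(x)=(\varepsilon x^\top Bx,\ \varepsilon^2x^\top\Gamma x).
$$
Define $N'$ on $\mathbb R^{n-1}$ in the same way, with $\Gamma'$ in place of $\Gamma$.

*Step 1: matching two moments.* Let $\boldsymbol\chi_j=(\chi(t_j),\chi(t_j)^2)^\top$. For $x'\sim N(0,c_\mu(\Gamma'))$,

$$
N'(x')\overset d=\sum_{j\ge2}\frac{\boldsymbol\chi_j\,g_j^2}{1+\mu^\top\boldsymbol\chi_j},\tag{12}
$$

with i.i.d. standard normal $g_j$.

We have $1/\chi(f)=1+\ell^2(1/f-1)$. As $\ell$ ranges over $[1,\infty)$, the functions $\omega\mapsto\chi(f(\omega/\ell))$ therefore form a relatively compact subset of $C[-1,1]$. Their limit as $\ell\to\infty$ is $(1+a\omega^2)^{-1}$, and no element of the closure is constant. With (4) and Lemma 1 this gives

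$$
\sum_{j\ge2}(\zeta^\top\boldsymbol\chi_j)^2\asymp K|\zeta|^2,\qquad\zeta\in\mathbb R^2.\tag{13}
$$

Let $K\Phi_n(\mu)$ be the mean of (12). By (13), the derivative of $\Phi_n$ at zero has a bounded inverse, and the second derivatives of $\Phi_n$ are bounded. By Lemmas 1 and 3, $N(s/\sqrt\sigma)/K=\Phi_n(0)+o_P(1)$.

The inverse function theorem now gives $\Omega_n$ and $\eta_n$ with the following property. On $\Omega_n$, the vector $x=s/\sqrt\sigma$ satisfies $N(x)=K\Phi_n(\mu)$ for some $|\mu|\le\eta_n$. Call such an $x$ *admissible*. It has $|x|^2\asymp n\ell^3\lesssim n^4$.

By (13) and $|\boldsymbol\chi_j|\le\sqrt2$, the characteristic function of $K^{-1/2}N'(x')$ has modulus at most
$$
\prod_{j\ge2}\big(1+(\zeta^\top\boldsymbol\chi_j)^2/K\big)^{-1/4}\le(1+c|\zeta|^2)^{-2}
$$
for large $n$. Lyapunov's theorem, Fourier inversion and dominated convergence show that the density of $N'(x')$ is $\gtrsim1/K$ within distance one of its mean, uniformly in $\mu$.

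*Step 2: removing one observation.* Fix a value of $\sigma$, and let $\mathcal C$ be the corresponding set of unit vectors $v$. Put
$$
h(\lambda,q)=\Psi(\lambda,\Gamma')\int_{\mathcal C}\mathfrak n_{q\Sigma_v}(\lambda\nu_v)\,dv .
$$
For $v\in\mathcal C$ and $|x|^2\le n^5$ we have $\mathfrak n_{(\sigma_v/\sigma)\Gamma}(x)\asymp\mathfrak n_\Gamma(x)$, and likewise for $\Gamma'$.

By interlacing, the $j$th eigenvalue of $\Gamma_s$ is at least $t_{j+1}$. Thus $\Psi(\lambda,\Gamma_s)\le\Psi(\lambda,\Gamma')$. The first part of Lemma 4 bounds the density $p_\sigma$ of $s/\sqrt\sigma$ on the event $\{\hat v\in\mathcal C\}$ by

$$
p_\sigma(x)\lesssim(\sigma n^5)^r\,\mathfrak n_\Gamma(x)\,h(\sigma|x|^2,\sigma x^\top\Gamma x),\qquad|x|^2\le n^5.\tag{14}
$$

Now apply the second part of Lemma 4 to the model with temporal covariance $\Gamma'$. There $\Gamma'_s\le\Gamma'$, so $\Psi(\lambda,\Gamma'_s)\ge\Psi(\lambda,\Gamma')$. The same function $h$ therefore satisfies

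$$
\int_{|x'|^2\le n^5}\mathfrak n_{\Gamma'}(x')\,h(\sigma|x'|^2,\sigma x'^\top\Gamma'x')\,dx'\lesssim n.\tag{15}
$$

*Step 3: comparison.* Fix an admissible $x$ and its $\mu$. Let $\mathcal R$ be the set of $x'$ with
$$
0\le|x'|^2-|x|^2\le n^{-A_1},\qquad|x'^\top\Gamma'x'-x^\top\Gamma x|\le n^{-A_1}.
$$

As a function of $(\lambda,q)$, the integrand in $h$ is a multiple of $q^{-(d-1)/2}\exp(-k_v\lambda^2/(2q))$, with $0\le k_v\le\theta^2$. Here $d$, $\theta$, $\sigma$ and $\lambda$ are polynomially bounded, and $q\gtrsim1$. Also, $\Psi$ is nondecreasing in $\lambda$. So for a large constant $A_1$, the value of $h$ at each $x'\in\mathcal R$ is at least half its value at $x$.

The function $1/c_\mu(t)-1/t$ is affine in $t$, with bounded coefficients. Hence, on $\mathcal R$,
$$
\frac{\mathfrak n_{\Gamma'}(x')}{\mathfrak n_{c_\mu(\Gamma')}(x')}\asymp\sqrt{\frac{t_1}{c_\mu(t_1)}}\;\frac{\mathfrak n_\Gamma(x)}{\mathfrak n_{c_\mu(\Gamma)}(x)}\gtrsim\varepsilon\,\frac{\mathfrak n_\Gamma(x)}{\mathfrak n_{c_\mu(\Gamma)}(x)}.
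$$

The set $\mathcal R$ is the preimage under $N'$ of a small parallelogram that contains $K\Phi_n(\mu)$ and has area $2\varepsilon^3n^{-2A_1}$. By Step 1, its probability under $N(0,c_\mu(\Gamma'))$ is at least a negative power of $n$.

Restrict the integral in (15) to $\mathcal R$ and insert the resulting bound in (14). This gives
$$
p_\sigma(x)\le n^{A_2}\,\mathfrak n_{c_\mu(\Gamma)}(x)
$$
for a constant $A_2$. Moving $\mu$ to an $n^{-6}$-net of $\{|\mu|\le\eta_n\}$ changes the right side by a bounded factor. Summing over the net and the values of $\sigma$ completes the proof. ∎

### 4.4. Proof of Theorem 1

Proposition 1 transfers negligible events, but not limit laws. The limit law will come from an exact sign symmetry.

For an integer interval $\mathcal I\subset[1,n]$ put $\tau=|\mathcal I|/n$, and let $A$ be the diagonal matrix with entries $A_i=\mathbf 1_{\mathcal I}(i)-\tau$. Put $V=n\alpha_n^2\asymp n\ell$. For $x\in\mathbb R^n$, with $y_j=\phi_j^\top x$ and $a_{jk}=\phi_j^\top A\phi_k$, define
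$$
D_{\mathcal I}=\sum_ja_{jj}y_j^2,\qquad v_{\mathcal I}=2\sum_{j\ne k}a_{jk}^2y_j^2y_k^2 .
$$

**Lemma 5.** *Let $x\sim N(0,C)$, where $C=c_\mu(\Gamma)/\langle\psi(f)\rangle$ and $|\mu|\le\eta_n$. Fix $\gamma\in(0,1/2)$. Outside a negligible event the following hold, with deterministic error terms that are uniform in $\mu$, $0\le h<n$, $c_0n\le k\le n$ and $\mathcal I$:*

*(a) $n^{-1}\sum_{i\le n-h}x_ix_{i+h}=\rho_n(h)+o(1)$;*

*(b) $\hat\alpha_k^2(x)=(1+o(1))\alpha_{n,m}^2$;*

*(c) $\max_jy_j^2=o(\sqrt V)$ and $D_{\mathcal I}=o(\sqrt V\tau^\gamma)$;*

*(d) $v_{\mathcal I}/V=\tau(1-\tau)+o(1)$ and $v_{\mathcal I}\lesssim V\tau^{2\gamma}$.*

The proof is in the appendix.

*Proof of Theorem 1.* By Proposition 1, (a)–(d) hold with probability tending to one for $x=s/\sqrt{\sigma\langle\psi(f)\rangle}$. By (a) with $h=0$, $\xi$ is a multiple $1+o_P(1)$ of $x$. This proves (i) and (iii).

For any signs let $O=\sum_j\pm\phi_j\phi_j^\top$. The map $Y\mapsto YO$ preserves the law of $Y$, leaves $YY^\top$, $\hat v$ and $\sigma$ unchanged, and sends $x$ to $Ox$. So, given $|y_1|,\dots,|y_n|$, the signs of the $y_j$ are independent and symmetric. Properties (c) and (d) depend only on the moduli, and we condition on moduli that satisfy them.

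The increment of $\sum_{i\le k}x_i^2-(k/n)|x|^2$ over $\mathcal I$ is
$$
x^\top Ax=D_{\mathcal I}+\sum_{j\ne k}a_{jk}y_jy_k .
$$
After division by $\sqrt V$, the first term vanishes in the Hölder norm of exponent $\gamma$, by (c). The second is a quadratic form in independent signs. It has zero diagonal and variance $v_{\mathcal I}$, and its matrix has norm at most $2\max_jy_j^2=o(\sqrt V)$.

By de Jong (1987), a quadratic form in independent signs with zero diagonal is asymptotically normal if its variance converges and the norm of its matrix tends to zero. This applies to every linear combination of finitely many normalized increments. By (d) and polarization, the limiting covariance is that of $B^0$.

By (d) and hypercontractivity, the $q$th moments of these normalized increments are $O(\tau^{\gamma q})$ for every fixed $q$. Kolmogorov's criterion gives tightness in all Hölder norms of exponent below $\gamma$. This proves (ii).

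If $L_n\to\infty$, then $\varepsilon\to0$ by (4). Put $L=\sqrt{a/\varepsilon}$ and rescale $\omega$ by $L$. Dominated convergence gives
$$
\frac Mn\sim\frac L{2a},\qquad\frac{M'}n\sim\frac{L^3}{4a^2},\qquad\frac1Lf_n\Big(\frac\omega L\Big)\to\frac4{(1+\omega^2)^2}.
$$
Hence $L\sim L_n$ by (2). The inverse Fourier transform of the last limit is $(1+|x|)e^{-|x|}$, and the square of this function has integral $5/2$. The bounds (4) and (5) justify passing to the limit in $\rho_n$ and $\alpha_n^2/L_n$. This proves (iv). ∎

### 4.5. Proofs of Theorems 2 and 3

With i.i.d. $y_\nu\sim N(0,\Gamma)$, the vector $\hat u$ is the leading eigenvector of

$$
W=\frac1dY^\top Y=\frac1d\sum_{\nu\le d}y_\nu y_\nu^\top+\frac1d\sum_{i\le r}\theta_iy_iy_i^\top.\tag{16}
$$

*Proof of Theorem 2.* Put $\delta=\delta_0/20$. By passing to subsequences it suffices to treat two cases.

*Case $L_n\le n^{1-\delta}$.* By (5), Theorem 1(iv) and dominated convergence, $\alpha_{n,m}^2/\alpha_n^2\to R(y)$, with $R(0)=0$. For bounded $L_n$ we have $y=\infty$, and (5) alone suffices.

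On functions vanishing at $0$ and $1$, division by $g$ is continuous from any Hölder norm of exponent above $\beta$ to the uniform norm. So Theorem 1(ii) and (iii) give the assertion.

*Case $L_n>n^{1-\delta}$.* Here $y=0$. Put $J=n^{2\delta}$ and $B_J=(1+J^2/n^2)I-\Gamma$. By (6), $\operatorname{tr}B_J^{-1}\lesssim n^2/J$. From (16) and (1),
$$
E\big\|B_J^{-1/2}(W-\Gamma)B_J^{-1/2}\big\|_F\lesssim\frac{n^2}J\Big(\frac1{\sqrt d}+\frac\theta d\Big)\lesssim\frac{(n/L_n)^{3/2}+n/L_n}J\to0 .
$$
With probability tending to one, therefore,
$$
\tfrac12B_J\le(1+J^2/n^2)I-W\le\tfrac32B_J .
$$

The vector $\hat u$ minimizes the middle form, so $\hat u^\top B_J\hat u\le3\phi_1^\top B_J\phi_1\lesssim J^2/n^2$. By (6) and the Cauchy–Schwarz inequality, $\xi_i^2\le C_1J^2i/n$ for all $i$, with a constant $C_1$.

Thus $\xi_i^2\le1/2$ for $i\le n/(2C_1J^2)$, and $\max_k|\hat\alpha_k^2(\xi)|\lesssim mJ^4$. Since $g$ is bounded,
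$$
T_n(g)\gtrsim\frac{n/J^2}{\sqrt{nmJ^4}}\ge n^{\delta_0/2-8\delta}\to\infty .
$$

For the last assertion, the law of $\sup|B^0|/g$ is continuous and has support $[0,\infty)$. So the level is exceeded along any subsequence with $y<\infty$. Finally, $m/L_n\to\infty$ is equivalent to $d=o(nm^3+nm\theta)$. ∎

*Proof of Theorem 3.* Identify $u\in\mathbb R^n$ with the polygon that has values $\sqrt n\,u_i$ at $i/(n+1)$ and vanishes at $0$ and $1$. By (6), a bound on $n^2u^\top(I-\Gamma)u$ bounds this polygon in $H_0^1[0,1]$. Such polygons are therefore relatively compact in the uniform norm. Moreover,
$$
n^2u^\top(I-\Gamma)u=\frac1{2\pi}\int_{-n\pi}^{n\pi}n^2\big(1-f(\omega/n)\big)\Big|n^{-1/2}\sum_ju_je^{\mathrm ij\omega/n}\Big|^2d\omega .
$$
If the polygons converge uniformly to $F$, Fatou's lemma shows that the lower limit of this expression is at least $a\int_0^1F'^2$.

The theorem of Kac et al. (1953) on extreme Toeplitz eigenvalues states that, under (F), $n^2(1-t_j)\to a\pi^2j^2$ for each fixed $j$. By induction, every limit point of $\phi_j$ is a unit vector orthogonal to the first $j-1$ sines, with Dirichlet energy at most $\pi^2j^2$. After a choice of signs, $\phi_j$ thus converges uniformly to $\sqrt2\sin(\pi jt)$.

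In the basis $(\phi_j)$ let
$$
\Lambda_n=I+n^2(I-\Gamma),\qquad H_n=n^2(W-\Gamma).
$$
By (16), (3) and the central limit theorem, the entries of $H_n$ converge jointly in law to those of $H$. They have uniformly bounded second moments, and $(\Lambda_n)_{jj}\asymp j^2$.

Hence $X_n=\Lambda_n^{-1/2}H_n\Lambda_n^{-1/2}$, padded with zeros, converges in law in the Hilbert–Schmidt norm to $X=\Lambda^{-1/2}H\Lambda^{-1/2}$, where $\Lambda=\operatorname{diag}(1+a\pi^2j^2)$. By Skorohod's theorem we may assume almost sure convergence.

The coordinate vector $x_n$ of $\hat u$ minimizes $x^\top(\Lambda_n-H_n)x$ on the unit sphere. Approximating $X$ by a finite submatrix shows that, for large $n$,
$$
x^\top H_nx\le\tfrac12x^\top\Lambda_nx+C_2|x|^2,
$$
with a finite random $C_2$. So $x_n^\top\Lambda_nx_n$ is bounded.

Along subsequences, $x_n\to x$ in $\ell_2$ and $\Lambda_n^{1/2}x_n\to\Lambda^{1/2}x$ weakly. Since $X$ is compact, $x_n^\top H_nx_n\to x^\top Hx$. Lower semicontinuity and comparison with finitely supported vectors show that $x$ minimizes the limiting form. By the first paragraph, the polygons converge uniformly to the function with sine coefficients $x$.

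It remains to prove uniqueness. The minimizers form the unit sphere of a linear space. The minimum value is concave in each single $G_{jk}$ and $z_{ij}$, so almost surely it is differentiable in each of them. The corresponding derivative of the form is then the same at all minimizers.

If $\kappa_0>0$, this determines every product $x_jx_k$, which gives uniqueness.

Suppose that $\kappa_0=0$ and that the space has dimension at least two. For each $i$ with $\kappa_i>0$, the vector $(\sum_kz_{ik}x_k)x$ is the same for all minimizers. It vanishes for one of them, hence for all. The minimum is then attained with no contribution from $H$. It is at most $a\pi^2$, as the first coordinate vector shows. So every minimizer is plus or minus that vector, a contradiction. ∎

## Appendix A. Additional results and proofs

We use the setting of Lemma 5. Let $c=c_\mu(f)/\langle\psi(f)\rangle$, so that $c=(1+o(1))f_n$ uniformly. Its Fourier coefficients $\tilde\rho$ satisfy

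$$
\sup_h|\tilde\rho(h)-\rho_n(h)|=o(1),\qquad\sum_h(\tilde\rho(h)-\rho_n(h))^2=o(\ell).\tag{17}
$$

Put $\mathcal E=C-\Gamma[c]$. Then

$$
\|C\|\lesssim\ell,\qquad\|\mathcal E\|_1\lesssim\ell,\qquad\max_{i,j}|C_{ij}|\lesssim1.\tag{18}
$$

The first two bounds follow from (4) and Lemma 1. For the third, the inverse of a compression of a positive operator is at most the compression of its inverse. Hence $C\lesssim\ell^{-1}B^{-1}\le\ell^{-1}\Gamma[(1-bf)^{-1}]$, whose diagonal is bounded.

Denote by $c_j$ the eigenvalue of $C$ at $\phi_j$. The next lemma shows that the relevant eigenvectors of $\Gamma$ spread their mass evenly in time. Its proof is a commutator argument of virial type.

**Lemma 6.** *There is $\kappa>0$ such that $\sum_jc_j|a_{jj}|\lesssim n^{1-\kappa}$, uniformly in $\mathcal I$.*

*Proof.* Put $N=\lceil nK^{-1/4}\rceil$ and $\eta=K^{1/2}/n$. Then $N\eta\ge K^{1/4}$ and $\ell\eta=K^{-1/2}$. Extend all vectors by zero to $\mathbb Z$, and write $\nabla$ for the forward difference.

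The function $G_0(i)=\sum_{j<i}A_j$ is 1-Lipschitz, vanishes outside $[1,n]$, and has at most three linear pieces there. Let $G$ be the moving average of $\operatorname{sgn}(G_0)(|G_0|-2N)_+$ over $N$ consecutive points. The support of $G$ has distance at least $N$ from the complement of $[1,n]$, and
$$
|G|\le n,\qquad|\nabla G|\le1,\qquad|\nabla^2G|\le2/N,\qquad\sum_i|\nabla G(i)-A_i|\lesssim N .
$$

Let $\mathcal L[F]$ be the convolution operator on $\ell_2(\mathbb Z)$ with symbol $F$, and let $G$ and $\nabla G$ act by multiplication. The Fourier coefficients of $f$ decay exponentially. Taylor's formula therefore gives, in operator norm,
$$
[G,\mathcal L[f]]=(\nabla G)\,\mathcal L[-\mathrm if']+O(1/N).
$$
Put $F_1=\mathrm if'/(f'^2+\eta^2)$ and $F_2=\eta^2/(f'^2+\eta^2)$. Then

$$
[G,\mathcal L[f]]\,\mathcal L[F_1]=(\nabla G)(I-\mathcal L[F_2])+O(K^{-1/4}).\tag{19}
$$

The vector $e_j=(\mathcal L[f]-t_j)\phi_j$ has norm at most one and vanishes on $[1,n]$. Thus $Ge_j=0$, and the quadratic form of the left side of (19) at $\phi_j$ equals $(G\phi_j)^\top\mathcal L[F_1]e_j$.

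Only Fourier coefficients of $F_1$ at lags of size at least $N$ enter this expression. Since $|F_1^{(q)}|\lesssim\eta^{-1-q}$, it is $O(nN\eta^{-1}(N\eta)^{-q})$ for every $q\ge2$, and hence $O(1/n)$. It follows that
$$
|a_{jj}|\lesssim\sum_i|\nabla G(i)-A_i|\,\phi_j(i)^2+|\mathcal L[F_2]\phi_j|+K^{-1/4}.
$$

Multiply by $c_j$ and sum. By (18), the first and third terms contribute $O(nK^{-1/4})$. For the second, Lemma 1 gives
$$
\sum_jc_j|\mathcal L[F_2]\phi_j|^2=\operatorname{tr}(C\,\Gamma[F_2^2])=n\langle cF_2^2\rangle+O(\ell).
$$

In a fixed neighbourhood of zero, $|f'|\gtrsim|\omega|$. This neighbourhood contributes $O(\ell\eta)$ to $\langle cF_2^2\rangle$. Outside it $c\lesssim1$, and the zeros of $f'$ have finite order, so the remaining contribution is bounded by a positive power of $\eta$. The Cauchy–Schwarz inequality and $\sum_jc_j\lesssim n$ finish the proof. ∎

*Proof of Lemma 5.* Each quantity is a Gaussian polynomial of degree at most four, and there are $O(n^2)$ of them. By (7) it suffices to estimate means and variances.

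(a) By (18), the mean is $(1-h/n)\tilde\rho(h)+O(1/K)$ and the variance is $O(1/K)$. Now use (5) and (17).

(b) Put $m_-=m\wedge\ell$ and $m_+=m\vee\ell$. For $i,j\le k$ let
$$
\mathcal W_{ij}=w((i-j)/m),\qquad z_i=x_i^2-C_{ii},\qquad e_i=C_{ii}-\overline{x_k^2}.
$$
Then $k\hat\alpha_k^2=(z+e)^\top\mathcal W(z+e)$.

By (18), $\sum_i\mathcal E_{ii}^2\lesssim\ell$ and $\sum_jC_{ij}^2\lesssim\ell$. Since $\operatorname{Cov}(z_i,z_j)=2C_{ij}^2$, we obtain
$$
E|e|^2\lesssim\ell,\qquad E(\mathcal Wz)_i^2\lesssim mm_-,\qquad\|\mathcal W\|\lesssim m .
$$
By hypercontractivity, the terms containing $e$ contribute $O(m_-\sqrt{m_+/n})$ to $\hat\alpha_k^2$ in $L_2$. The Gaussian Poincaré inequality gives
$$
\operatorname{Var}(z^\top\mathcal Wz/k)\lesssim\frac\ell{n^2}\sum_iE\big[x_i^2(\mathcal Wz)_i^2\big]\lesssim\frac{m_-^2m_+}n .
$$

The mean of $z^\top\mathcal Wz/k$ is $(2/k)\sum\mathcal W_{ij}(\tilde\rho(i-j)+\mathcal E_{ij})^2$. The entries of $\mathcal E$ are bounded, and each of its diagonals has absolute sum at most $\|\mathcal E\|_1$. Therefore
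$$
\sum\mathcal W_{ij}\mathcal E_{ij}^2\lesssim\min(\ell^2,m\ell)=o(km_-).
$$
By (5) and (17), the mean is $(1+o(1))\alpha_{n,m}^2\asymp m_-$. Since $m_+/n$ is at most a negative power of $n$, (b) follows.

(c) By (7), $\max_jy_j^2\lesssim\ell(\log n)^3=o(\sqrt V)$.

Next, $\operatorname{tr}A=0$, so $ED_{\mathcal I}=\operatorname{tr}(AC)=\operatorname{tr}(A\mathcal E)$. By (18) this is $O(\ell\wedge n\tau)$. Also,

$$
\operatorname{Var}D_{\mathcal I}=2\sum_jc_j^2a_{jj}^2\le2\operatorname{tr}(ACAC)\le2\|C\|\operatorname{tr}(A^2C)\lesssim V\tau.\tag{20}
$$

Lemma 6 gives the further bound $\operatorname{Var}D_{\mathcal I}\lesssim Vn^{-\kappa}$. After decreasing $\kappa$ if necessary,
$$
ED_{\mathcal I}^2\lesssim V\min(\tau,n^{-\kappa})\le V\tau^{2\gamma}n^{-\kappa(1-2\gamma)}.
$$
This proves (c).

(d) By Lemma 1, $ACAC$ differs from $A^2\Gamma[c^2]$ by a matrix of bounded rank and norm $O(\ell^2)$. Hence
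$$
Ev_{\mathcal I}=2\operatorname{tr}(ACAC)-\operatorname{Var}D_{\mathcal I}=2n\tau(1-\tau)\langle c^2\rangle+o(V)=V\big(\tau(1-\tau)+o(1)\big).
$$

The $y_j$ are independent, so the Efron–Stein inequality gives
$$
\operatorname{Var}v_{\mathcal I}\lesssim\sum_j\Big(\sum_ka_{jk}^2c_jc_k\Big)^2\lesssim\ell^2\operatorname{tr}(ACAC)\lesssim V^2/K .
$$
This proves the first claim.

Since $Ev_{\mathcal I}\lesssim V\tau$ by (20), the variance bound also gives $v_{\mathcal I}\lesssim V\tau$ when $\tau\ge K^{-1/4}$. For smaller $\tau$, use $\|v_{\mathcal I}\|_{L_2}\le3Ev_{\mathcal I}$ and (7) to obtain $v_{\mathcal I}\lesssim V\tau(\log n)^3\lesssim V\tau^{2\gamma}$. ∎

## References

Antognini, J. and Sohl-Dickstein, J. (2018). PCA of high dimensional random walks with comparison to neural network training. *Adv. Neural Inf. Process. Syst.*, 31.

Azaïs, J.-M. and Wschebor, M. (2009). *Level Sets and Extrema of Random Processes and Fields*. Wiley.

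Benigni, L., Chen, N., Lopatto, P., and Xie, X. (2023). Fluctuations in quantum unique ergodicity at the spectral edge. arXiv:2303.11142.

Bloemendal, A., Knowles, A., Yau, H.-T., and Yin, J. (2016). On the principal components of sample covariance matrices. *Probab. Theory Related Fields*, 164:459–552.

Bouferroum, A. (2013). Eigenvectors of sample covariance matrices: universality of global fluctuations. arXiv:1306.4277.

Chen, L., Dolado, J. J., and Gonzalo, J. (2014). Detecting big structural breaks in large factor models. *J. Econometrics*, 180:30–48.

de Jong, P. (1987). A central limit theorem for generalized quadratic forms. *Probab. Theory Related Fields*, 75:261–277.

Ding, X. and Yang, F. (2021). Spiked separable covariance matrices and principal components. *Ann. Statist.*, 49:1113–1138.

El Karoui, N. (2007). Tracy–Widom limit for the largest eigenvalue of a large class of complex sample covariance matrices. *Ann. Probab.*, 35:663–714.

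Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 50:265–289.

Hamilton, J. D., Ma, X., and Xi, J. (2026). Principal component analysis for a mix of stationary and nonstationary variables. arXiv:2608.23732.

Han, X. and Inoue, A. (2015). Tests for parameter instability in dynamic factor models. *Econometric Theory*, 31:1117–1152.

Kac, M., Murdock, W. L., and Szegő, G. (1953). On the eigen-values of certain Hermitian forms. *J. Rational Mech. Anal.*, 2:767–800.

Ledoit, O. and Péché, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Related Fields*, 151:233–264.

Onatski, A. and Wang, C. (2021). Spurious factor analysis. *Econometrica*, 89:591–614.

Steland, A. (2019). Testing and estimating change-points in the covariance matrix of a high-dimensional time series. arXiv:1912.04677.

Thrampoulidis, C., Oymak, S., and Hassibi, B. (2015). Regularized linear regression: a precise analysis of the estimation error. *Proc. 28th Conference on Learning Theory*.

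Wang, W. and Fan, J. (2017). Asymptotics of empirical eigenstructure for high dimensional spiked covariance. *Ann. Statist.*, 45:1342–1374.
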